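# THE EXACT CONVERGENCE THRESHOLD OF A PIES-TYPE ALGORITHM FOR MULTI-REGION ECONOMIES WITH LINEAR PROGRAMMING SUPPLY

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper determines how large the cross effects in a non-integrable demand function may be if the PIES approximation technique is to converge when supply comes from a linear program. Section 2 describes the algorithm and states the convergence theorem and its converse. Section 3 classifies economies built from regional demands, transportation and a given list of conversion processes. Proofs are deferred to section 4.

The PIES energy model [9] computes a market equilibrium by repeatedly freezing the cross effects in demand and solving the optimization problem that remains. Irwin [10] applied this approximation to a differentiable excess price function. He proved global convergence when $\rho(k)<1$, where $k$ bounds the ratios of cross derivatives to own derivatives and $\rho$ is the spectral radius. He asked for a treatment of non-differentiable functions, such as the supply side of PIES, and for a relation between $k$ and the demand elasticities.

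Later results are of two kinds. Conditions like Irwin's were obtained for systems of equations and for constraint sets that are Cartesian products [14], [15]. For general convex supply, Ahn and Hogan [1] gave Euclidean norm conditions, global for affine demand and local otherwise; see also [11] and [15]. Dafermos [6] gave a global nonlinear condition, which compares derivatives at different points and so becomes more restrictive as the own slopes vary. The Euclidean conditions use information about own slopes and none about the technology. They neither contain nor are contained in the condition found here.

Let $h$ be a proper polyhedral convex function on $\mathbb R^n$. In quantity space, $h$ is the cost function of the linear program, $\partial h$ gives the supply prices and $-F$ gives the demand prices. In price space, $h$ is the profit function, $\partial h$ is supply and $-F$ is demand. Either way the market clears when $0\in F(x)+\partial h(x)$. As in [10], we work on a box and take the solution of each subproblem as the next base point. Only $F$ is approximated. Hogan's original update is considered in section 5.

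We replace $\rho(k)$ by an explicit number $\rho(h,k)$. Consider all economies that have any number of regions with technology $h$, and whose cross effects, within and between regions, are bounded by $k$.

- If $\rho(h,k)<1$, each has a unique equilibrium and the algorithm converges geometrically from every starting point.
- If $\rho(h,k)>1$, both conclusions fail for some of them. For rational data, finding an equilibrium is then PPAD-hard, even with affine demand.

Thus, unless PPAD = P, no polynomial time method reaches beyond the threshold of this algorithm. Theorems 3 and 4 give exact thresholds in two settings where demand does not link different regions.

## 2. THE ALGORITHM AND CONVERGENCE THEOREM

An *economy with technology $h$* has $n$ commodities and some number $m$ of regions. Its coordinates are the pairs $a=(i,r)$ of a commodity and a region. Put $H(x)=\sum_r h(x_{1r},\dots,x_{nr})$. The remaining data are a compact box $R\subset\mathbb R^{mn}$ meeting $\operatorname{dom}H$ and a continuous map $F:R\to\mathbb R^{mn}$. An *equilibrium* is a solution of

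$$(1)\qquad 0\in F(x)+\partial H(x)+N_R(x),$$

where $N_R$ is the normal cone. The last term vanishes in the interior of $R$. In price space it represents imports at the ceiling prices and exports at the floor prices.

Let $(z_a,x_{-a})$ denote $x$ with its coordinate $a$ replaced by $z_a$. The integrable approximation at $x$ is $\hat F^x_a(z)=F_a(z_a,x_{-a})$. The algorithm, which we call PIES, is $x^{t+1}=\Phi(x^t)$, where

$$(2)\qquad \Phi(x)=\arg\min_{z\in R}\Big\{H(z)+\sum_a\int_{x_a}^{z_a}F_a(s,x_{-a})\,ds\Big\}.$$

Let $k$ be a non-negative $n\times n$ matrix. We say that $F$ is *bounded by $k$* if, for all $x,x'\in R$ and $a=(i,r)$,

$$(3)\qquad x_a-x_a'>\sum_j k_{ij}\max_{s:\,(j,s)\ne a}|x_{js}-x'_{js}|\quad\Longrightarrow\quad F_a(x)>F_a(x').$$

An empty maximum is zero. Integration along a segment shows that (3) holds for a $C^1$ function with

$$\frac{\partial F_a}{\partial x_a}>0,\qquad \sum_{s:\,(j,s)\neq a}\Big|\frac{\partial F_a}{\partial x_{js}}\Big|\le k_{ij}\frac{\partial F_a}{\partial x_a}.$$

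For $m=1$ this is Irwin's matrix. For a demand function with price elasticities $\varepsilon_{ij}$, where $\varepsilon_{ii}<0$, its entries are $k_{ij}=\sup_R |\varepsilon_{ij}|p_i/(|\varepsilon_{ii}|p_j)$ for $j\ne i$.

Condition (3) makes the objective in (2) strictly convex. Hence $\Phi$ is well defined, and its fixed points are the equilibria.

The technology enters as follows. For $x\in\operatorname{dom}h$ let

$$L(x)=\big(\partial h(x)-\partial h(x)\big)^\perp .$$

In price space these are the price movements that leave all currently optimal plans equally profitable. Only finitely many subspaces $L$ occur.

A set $B$ of coordinates is a *basis* for $L$ if $\xi\mapsto\xi_B$ is a bijection from $L$ onto $\mathbb R^B$. The corresponding *tableau* $T$ is the $n\times n$ matrix for which $Tu$ is the element of $L$ that agrees with $u$ on $B$. Let $\mathcal T$ be the finite set of all tableaux of all the spaces $L(x)$.

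Let $\mathcal C$ consist of the matrices whose $i$-th row, for each $i$, is $(|T_{i1}|,\dots,|T_{in}|)$ for some $T\in\mathcal T$. Different rows may come from different tableaux. Define

$$(4)\qquad \rho(h,k)=\max_{C\in\mathcal C}\rho(Ck).$$

For a positive $w\in\mathbb R^n$, write $\|x\|_w=\max_{i,r}|x_{ir}|/w_i$.

**Theorem 1.** Suppose $\rho(h,k)<\theta<1$. There is a $w>0$, depending only on $h$, $k$ and $\theta$, with the following property. Every economy with technology $h$ and with $F$ bounded by $k$ has a unique equilibrium $x^*$, and from every $x^0\in R$ PIES satisfies

$$\|x^t-x^*\|_w\le\theta^t\|x^0-x^*\|_w .$$

For fixed rational $h$ and $k$, and rational $R$ and affine $F$, the point $x^*$ can be computed exactly in polynomial time.

**Theorem 2.** The following hold among the economies with technology $h$ and with $F$ bounded by $k$.

(a) If $0<\lambda<\rho(h,k)<1$, some economy with affine $F$ has a PIES sequence whose error is at least a positive constant times $\lambda^t$.

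(b) If $\rho(h,k)>1$, some economy with affine $F$ has infinitely many equilibria and a PIES sequence of period two.

(c) If $h$ and $k$ are fixed and rational and $\rho(h,k)>1$, then finding an equilibrium for given rational $R$ and affine $F$ is PPAD-hard.

(d) If $\rho(h,k)>1$, there is a $\delta>0$ with the following property. Every randomized method that, with probability at least $1/2$, returns a point within $\delta$ of an equilibrium in the maximum norm needs $2^{\Omega(m)}$ evaluations of $F$ in the worst case.

In (a) and (b), $2n$ regions suffice.

*Proofs.* See section 4.

Since $\rho(h,\theta k)=\theta\rho(h,k)$, the two theorems give an equivalence. Consider the economies whose $F$ is bounded by $\theta k$ for some $\theta<1$. PIES converges globally in all of them if and only if all of them have a unique equilibrium, and this happens if and only if $\rho(h,k)\le1$.

When $h=0$ the only tableau is the identity, and Theorem 1 gives Irwin's theorem. For the profit function

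$$h(p)=\max\{p\cdot Uz-c\cdot z\mid Vz=b,\ z\ge0\},$$

the set $\partial h(p)$ is the image under $U$ of the optimal face. Each $L^\perp$ therefore has the form $U\{z\mid Vz=0,\ z_S=0\}$ for a set $S$ of activities. Using all these spaces in (4) gives one convergence test valid for every $c$ and $b$.

The geometry is visible for $n=2$ when $L$ is a line. To first order, PIES takes Irwin's step and projects the result onto $L$ in the metric given by the own slopes of $F$. The projected point lies between the horizontal and the vertical projections, which are the two tableaux. It can approach either one, because (3) does not restrict the own slopes.

For the usual row-sum form of diagonal dominance, the threshold is already exact in one region. Put $\chi(h)=\max_{T\in\mathcal T}\|T\|_\infty$.

**Theorem 3.** Let $m=1$ and $0<\theta<1$, and replace (3) by

$$(5)\qquad x_i-x_i'>\theta\max_{j\ne i}|x_j-x_j'|\quad\Longrightarrow\quad F_i(x)>F_i(x').$$

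If $\theta\chi(h)<1$, then $\Phi$ is a contraction with factor $\theta\chi(h)$ in the maximum norm. If $\theta\chi(h)>1$, then on a suitable box some affine $F$ satisfying (5) has infinitely many equilibria, and another gives a PIES sequence of period two. For both of them Irwin's matrix has spectral radius zero.

*Proof.* See section 4.

## 3. EFFECTS OF TRANSPORTATION AND CONVERSION

We now work in price space.

**Example 1.** A refinery of capacity 2 turns two units of commodity 3 into one unit each of commodities 1 and 2. Thus $h(p)=2\max(0,g\cdot p)$ with $g=(1,1,-2)$. Let $k_{21}=k_{31}=\kappa$, and let all other entries of $k$ vanish. Then $\rho(k)=0$. The first row of a tableau is $(1,0,0)$ or $(0,-1,2)$, so $\rho(h,k)=3\kappa$.

For $\kappa=1/2$, put $\xi=p-(1,1,1)$ and

$$F(p)=-g+\big(\xi_1,\ 10\xi_2+5\xi_1,\ 10\xi_3-5\xi_1\big).$$

For every small $s$, the point $\xi=s(10,-4,3)$ is an equilibrium, with the refinery running at level $1-10s$.

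Transportation can connect many such plants and compound their effect. To study this, fix a finite set $\Gamma\subset\mathbb Q^n$ of non-zero *processes*, and let $k$ have zero diagonal. A *$\Gamma$-economy* has any number of regions and any finite list of activities of three kinds:

- extraction of one commodity in one region;
- transportation of one commodity, without loss, from one region to another;
- operation of a process $g\in\Gamma$ in one region.

Each activity has a net output vector $\alpha\in\mathbb R^{mn}$, a compact interval of non-negative levels, and a continuous convex cost $c_\alpha$ of either sign. In (1) and (2) we now use

$$H(p)=\sum_\alpha\max_z\{z\,\alpha\cdot p-c_\alpha(z)\}.$$

Demand is *local*: the demands of a region depend only on the prices in that region, and they satisfy (3).

Join two commodities if they occur in the same process, and call the connected components *families*. A family is *tame* if the following two conditions hold:

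- each of its processes involves at most two commodities;
- there are numbers $\omega_i>0$ such that $|g_i|\omega_i=|g_j|\omega_j$ whenever $i$ and $j$ occur in one of its processes $g$.

Otherwise the family is *wild*. A refinery makes its family wild. So do two plants that convert the same input into the same output with different efficiencies.

For $\chi>0$, let $\mathcal C_\chi$ consist of the matrices with one non-zero entry $C_{ij}$ in each row $i$, where $j$ belongs to the family of $i$. This entry is $\omega_i/\omega_j$ in a tame family and $\chi$ in a wild one. Define

$$(6)\qquad \rho(\Gamma,k)=\sup_{\chi>0}\ \max_{C\in\mathcal C_\chi}\rho(Ck).$$

To evaluate the supremum, draw an arc from the family of $j$ to that of $l$ whenever $k_{jl}>0$, with loops allowed. If a wild family lies on a directed cycle, $C$ can be chosen so that $Ck$ has a cycle whose product of entries tends to infinity with $\chi$. Then $\rho(\Gamma,k)=\infty$. Otherwise no cycle of any $Ck$ passes through a wild commodity, and the maximum in (6) does not depend on $\chi$.

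**Theorem 4.** If $\rho(\Gamma,k)<\theta<1$, then every $\Gamma$-economy has a unique equilibrium, and $\Phi$ is a contraction with factor $\theta$ in some norm $\|\cdot\|_w$. For fixed $\Gamma$ and rational $k$, the equilibrium of a rational $\Gamma$-economy with linear costs and affine demand can then be computed in polynomial time.

Conversely, parts (a), (b) and (c) of Theorem 2 hold with $\rho(\Gamma,k)$ in place of $\rho(h,k)$, for $\Gamma$-economies with linear costs, affine local demand and no bound on the number of regions.

*Proof.* See section 4.

For $\Gamma=\emptyset$ we have $\rho(\Gamma,k)=\rho(k)$. Irwin's number is therefore the exact threshold for multi-commodity spatial price equilibrium on arbitrary networks with separable convex costs. In a wild family, on the other hand, no cross effect is small enough. This remains true for demands of constant elasticity, the form used in the PIES model.

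**Corollary.** Let $j\ne l$ belong to the same wild family, and fix any rational $\kappa>0$. Consider rational $\Gamma$-economies with linear costs and demands

$$Q_{jr}=d_{jr}\,p_{lr}^{\kappa_r}/p_{jr}\quad(|\kappa_r|\le\kappa),\qquad Q_{ir}=d_{ir}/p_{ir}\quad(i\ne j).$$

It is PPAD-hard to find a point within a tolerance, given in binary, of an equilibrium.

## 4. PROOFS

We use three standard facts about polyhedral convex functions [16]. Only finitely many sets $\partial h(x)$ occur. The subdifferential of a sum is the sum of the subdifferentials. Finally, for $\bar x\in\operatorname{dom}h$ and small $\xi$,

$$h(\bar x+\xi)=h(\bar x)+\sup\{y\cdot\xi\mid y\in\partial h(\bar x)\}.$$

The last fact gives $\partial h(\bar x)\subseteq\partial h(\bar x+\xi)$ for small $\xi\in L=L(\bar x)$. So if $\bar y$ is in the relative interior of $\partial h(\bar x)$, then

$$(7)\qquad \bar y+\zeta\in\partial h(\bar x+\xi)\quad\text{for all small }\xi\in L,\ \zeta\in L^\perp .$$

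Let $D=\operatorname{diag}(d)$ with $d>0$, and let $P$ be the orthogonal projection onto $L$ for the inner product $u^TDu'$. Let the columns of $V$ be a linear basis of $L$. Cramer's rule and the Cauchy–Binet formula give the known identity [3]

$$(8)\qquad P=\sum_B\lambda_BT_B,\qquad \lambda_B=\frac{(\det V_B)^2\prod_{j\in B}d_j}{\det (V^TDV)},\qquad\sum_B\lambda_B=1.$$

Here $B$ runs over the coordinate bases and $T_B$ is the tableau of $B$. In particular, $P\to T_B$ when the $d_j$ have a common value tending to infinity on $B$ and equal 1 elsewhere.

For $u\ge0$ put $G_i(u)=\max_{C\in\mathcal C}(Cu)_i$. The map $G$ is continuous, order preserving and positively homogeneous.

**Lemma 1.** Let $y\in\partial h(x)$ and $y'\in\partial h(x')$, and put $\xi=x-x'$ and $\eta=y-y'$. Suppose that $u\ge0$ and that $|\xi_j|\le u_j$ whenever $\xi_j\eta_j\ge0$. Then $|\xi_i|\le G_i(u)$ for every $i$.

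*Proof.* For a positive diagonal $D$, let $J(v)$ minimize $h(z)+\frac12(z-v)^TD(z-v)$. The map $J$ is continuous, and $z=J(v)$ exactly when $D(v-z)\in\partial h(z)$.

Suppose that $z=J(v)$ and $z'=J(v')$ have the same subdifferential, with associated space $L$. Every element of that subdifferential has inner product $h(z)-h(z')$ with $z-z'$. Hence $z-z'\in L$. Also $D(v-v'-z+z')\in L^\perp$, and so $z-z'=P(v-v')$.

Thus $J$ is a continuous selection from finitely many affine maps whose linear parts have the form (8). On a segment it is piecewise affine with these linear parts. Summing over the pieces, we obtain for all $v,v'$

$$J(v)-J(v')=\bar P(v-v')\quad\text{for some }\bar P\in\operatorname{conv}\mathcal T .$$

Taking $v=x+D^{-1}y$ and $v'=x'+D^{-1}y'$ gives

$$|\xi|\le G(|\xi+D^{-1}\eta|).$$

Where $\xi_j\eta_j<0$, choose $d_j=-\eta_j/\xi_j$, so that coordinate $j$ of $\xi+D^{-1}\eta$ vanishes. Let the other $d_j$ tend to infinity. The limit of $|\xi+D^{-1}\eta|$ is at most $u$. ∎

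**Lemma 2.** Let $\mathcal C$ be any finite set of non-negative matrices whose rows can be chosen independently. If $\theta>\rho(Ck)$ for all $C\in\mathcal C$, then some $w\ge\mathbf 1$ satisfies $Ckw\le\theta w$ for all $C\in\mathcal C$.

*Proof.* Put $w_C=(I-Ck/\theta)^{-1}\mathbf 1\ge\mathbf 1$. Choose $C$ to maximize the sum of the entries of $w=w_C$. Then $Ckw=\theta(w-\mathbf 1)$.

Suppose that another choice of row $i$, giving a matrix $C'$, increased $(Ckw)_i$. Then $(I-C'k/\theta)w=\mathbf 1-se_i$ with $s>0$, where $e_i$ is the $i$-th unit vector. It would follow that

$$w_{C'}-w=s(I-C'k/\theta)^{-1}e_i\ge se_i,$$

contrary to the choice of $C$. ∎

**Proof of Theorem 1.** Put $\Delta_j(x,x')=\max_s|x_{js}-x'_{js}|$. Let $z=\Phi(x)$ and $z'=\Phi(x')$. There are $y\in\partial H(z)$ and $\nu\in N_R(z)$ with $\hat F^x(z)+y+\nu=0$, and similarly $y'$ and $\nu'$ for $z'$.

Let $u=k\Delta(x,x')$, and suppose that $|z_a-z_a'|>u_i$, where $a=(i,r)$. Condition (3), applied to $(z_a,x_{-a})$ and $(z'_a,x'_{-a})$, gives

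$$(z_a-z_a')\big(\hat F^x_a(z)-\hat F^{x'}_a(z')\big)>0 .$$

Since $R$ is a box, $(z_a-z'_a)(\nu_a-\nu'_a)\ge0$. Therefore $(z_a-z'_a)(y_a-y'_a)<0$. Lemma 1 now applies in each region and yields

$$(9)\qquad \Delta(\Phi(x),\Phi(x'))\le G\big(k\Delta(x,x')\big).$$

With $w$ from Lemma 2, $\Phi$ is a contraction of $R$ with factor $\theta$ in $\|\cdot\|_w$. Existence, uniqueness and the error bound follow.

For rational affine data, each step is a convex quadratic program and can be solved in polynomial time [13]. Round each iterate, within $R$, with error at most $2^{-b}$. This adds at most $2^{-b}/(1-\theta)$ to the error bound.

Condition (1) is now a system of linear constraints and complementarity conditions in $x$ and multipliers. Fixing the complementarity pattern of one solution gives a non-empty rational polyhedron on which $x=x^*$. Hence $x^*$ has polynomial bit length, and continued fractions recover it after polynomially many steps. ∎

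**Blocks.** All the converse results use the following construction. A *block* is a group of coordinates with these data:

- a polyhedral summand $h_0$ of $H$ that involves only these coordinates, no other summand involving them;
- a point $\bar x\in\operatorname{dom}h_0$, its space $L$, and a point $\bar y$ in the relative interior of $\partial h_0(\bar x)$;
- a positive diagonal matrix $D$, with projection $P$ onto $L$;
- an *output* coordinate $o$ that does not vanish identically on $L$.

We call $x_a-\bar x_a$ the *deviation* of coordinate $a$. The *terminals* of the block are $o$ and, possibly, some coordinates that coincide with coordinate $o$ on $L$. The box allows deviations up to $\varepsilon b$ at the terminals and up to $K\varepsilon$ elsewhere. On the block we set

$$(10)\qquad F_a(x)=d_a\big(x_a-\bar x_a-u_a(x)\big)-\bar y_a,$$

where the *input* $u_a$ does not depend on $x_a$ and $\|u\|_\infty\le K_0\varepsilon$.

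Write $[s]_b$ for the point of $[-b,b]$ nearest to $s$. Given $K_0$, if $K$ is large enough and then $\varepsilon$ is small enough, the deviation $\xi$ of $\Phi(x)$ on the block satisfies

$$(11)\qquad \xi\in L,\qquad \xi_o=[(Pu)_o]_{\varepsilon b}.$$

To prove this, note that $P_{oo}=(Pe_o)^TD(Pe_o)/d_o>0$. Choose $\mu$ so that $\xi=P(u+\mu e_o)$ has the output stated in (11). Then $|\mu|\le|(Pu)_o|/P_{oo}$. Hence $\xi\in L$ and $\zeta=D(u+\mu e_o-\xi)\in L^\perp$ are both $O(\varepsilon)$.

It follows that $\bar x+\xi$ lies in the box and that (7) applies. Moreover

$$\hat F^x(\bar x+\xi)+\bar y+\zeta=\mu d_oe_o .$$

The vector $-\mu d_oe_o$ is normal to the box at $\bar x+\xi$, since $\mu<0$ only at the upper bound of the output and $\mu>0$ only at the lower bound. So $\bar x+\xi$ is the unique minimizer in (2), which proves (11).

**Networks.** Let $A$ be a non-negative square matrix indexed by a set $I$ of commodities. A *network over $A$* has finitely many nodes $v$, each with a type in $I$, a bound $b_v>0$ and a constant $c_v$. It also has a matrix $M$ with zero diagonal such that

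$$(12)\qquad \sum_{v'\text{ of type }l}|M_{vv'}|\le A_{il}\quad\text{whenever $v$ has type }i .$$

Its map is $\Psi(\tau)_v=[(M\tau+c)_v]_{b_v}$.

An economy *simulates* the network if it has a block for each node and three conditions hold:

- $\Phi(x)$ depends only on the terminals of $x$;
- in $\Phi(x)$, the terminals of each block have a common deviation;
- terminal deviations $\varepsilon\tau$ in $x$ give terminal deviations $\varepsilon\Psi(\tau)$ in $\Phi(x)$.

The equilibria then correspond one-to-one to the fixed points of $\Psi$, and PIES reproduces the iteration of $\Psi$.

**Lemma 3.** Let $0<\lambda<\rho(h,k)$. There is a matrix $A$ with $\rho(A)>\lambda$ such that every network over $A$ is simulated by an economy with technology $h$, one region per node, and an affine $F$ bounded by $k$. For rational data, $A$ is rational and the construction takes polynomial time.

*Proof.* Choose $C$ attaining (4), and let $I$ index its non-zero rows. For $i\in I$, let $T^i$ be a tableau supplying row $i$, and put $\sigma^i_j=\operatorname{sign}T^i_{ij}$.

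A node of type $i$ is a region regarded as a block. Its space $L$ is that of $T^i$, and its only terminal is commodity $i$. By (8), its projection $P^i$ can be taken as close to $T^i$ as we wish. The numbers $\tilde C_{ij}=P^i_{ij}\sigma^i_j$ are then non-negative, have the zero pattern of $C$, and are close to $C_{ij}$. So the restriction $A$ of $\tilde Ck$ to $I\times I$ can be made to satisfy $\rho(A)>\lambda$.

For a node $v$ of type $i$ and for $l\in I$, put

$$s_l=\sum_{v'\text{ of type }l}\frac{M_{vv'}}{A_{il}}\cdot(\text{output deviation of }v'),$$

with $s_l=0$ if $A_{il}=0$. In (10) use the inputs

$$u_j=\sigma^i_j\Big(\sum_{l\in I}k_{jl}s_l+\frac{\varepsilon c_v}{\sum_{j'}\tilde C_{ij'}}\Big).$$

By (12), $s_l$ changes by at most the largest change of commodity $l$ in the other regions. Hence (3) holds. Also $(P^iu)_i=\sum_lA_{il}s_l+\varepsilon c_v$, so (11) gives the simulation.

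There are at most $n$ kinds of block. For rational $h$ their data can be chosen rational, and $K$ and $\varepsilon$ then need only polynomially many bits. ∎

**Proof of Theorem 2.** For (a), apply Lemma 3 with the given $\lambda$. For the other parts, apply it with $\lambda=1$.

Let $s\ge0$ be a Perron vector of $A$ with $\|s\|_\infty=1$. Take the network with $c=0$, all bounds equal to 1, and

$$M=\frac{\lambda}{\rho(A)}\begin{pmatrix}0&A\\A&0\end{pmatrix}.$$

The iterates of $(s,0)$ are alternately $\lambda^t(s,0)$ and $\lambda^t(0,s)$, and $0$ is a fixed point. This proves (a). For $\lambda=1$ the orbit has period two, and every $\beta(s,s)$ with $|\beta|\le1$ is fixed. This proves (b).

For (c) we use the theorem that finding a Nash equilibrium of a polymatrix game with two actions per player is PPAD-hard, even approximately [17]. Represent the mixed strategies by $\pi\in[-1,1]^N$. The payoff differences are affine in $\pi$. Adding $\pi$ to them, we can write the equilibrium conditions as

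$$(13)\qquad \pi_v=[f_v(\pi)]_1,\qquad f(\pi)=W\pi+c^0 .$$

Since $\limsup_\ell(\operatorname{tr}A^\ell)^{1/\ell}=\rho(A)>1$, there are $i_0$ and $\ell_0$ with $(A^{\ell_0})_{i_0i_0}\ge2$. Choose a multiple $\ell\ge2$ of $\ell_0$ for which

$$\gamma=(A^\ell)_{i_0i_0}\ge\|W\|_\infty .$$

We can take $\ell=O(\log(2+\|W\|_\infty))$.

For each player $v$, introduce nodes $(v,q,i)$ of type $i$, for $1\le q\le\ell$ and $i\in I$. Write $\pi_v=\tau_{v,\ell,i_0}$, and give that node the bound 1. Before truncation, the network equations are

$$\tau_{v,1,i}=A_{ii_0}f_v(\pi)/\gamma,\qquad \tau_{v,q+1,i}=\sum_lA_{il}\tau_{v,q,l}.$$

They satisfy (12). Give all other nodes the bound $1+(1+\|A\|_\infty)^\ell\max\|f\|_\infty$, where the maximum is over the cube. This bound is never reached at a fixed point. Every fixed point therefore satisfies (13), and (c) follows from Lemma 3.

For (d) we use Babichenko's randomized form [2] of the lower bound in [8]. There are constants $\Lambda,\delta_0>0$ for which the following task requires $2^{\Omega(N)}$ evaluations. Given a self-map $f$ of $[-1,1]^N$ with Lipschitz constant $\Lambda$ in the maximum norm, find with probability at least $1/2$ a point with $\|f(\pi)-\pi\|_\infty\le\delta_0$.

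Use such an $f$ in the preceding network, with $\gamma\ge\Lambda$. In the proof of Lemma 3, the first layer now has $s_{i_0}=\varepsilon f_v(\pi)/\gamma$, with the other $s_l$ and the constant equal to zero. Condition (3) holds for the same reason as before.

The numbers $\ell$ and $\varepsilon$ do not depend on $N$, and $m=\ell|I|N$. One evaluation of $f$ gives one evaluation of $F$. A point within $\delta=\varepsilon\delta_0/(1+\Lambda)$ of an equilibrium, projected onto $R$, yields a $\pi$ with $\|f(\pi)-\pi\|_\infty\le\delta_0$. ∎

**Proof of Theorem 3.** The proof of (9), with $u=\theta\|x-x'\|_\infty\mathbf 1$, gives the contraction.

Now suppose that row $i$ of a tableau $T$ has absolute sum greater than $1/\theta>1$. Then $i$ is not in the basis of $T$, so $T_{ii}=0$. Put $\sigma_j=\operatorname{sign}T_{ij}$. Form a block with output $i$ and with $P$ so close to $T$ that

$$\gamma=\sum_jP_{ij}\sigma_j>1/\theta .$$

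Use the input $u=\pm\sigma(x_i-\bar x_i)/\gamma$, which has $u_i=0$. Condition (5) holds. Irwin's matrix has zero diagonal and only one non-zero column, so its spectral radius is zero. By (11), PIES multiplies the deviation of $x_i$ by $\pm1$. The two signs give the two examples. ∎

**Proof of Theorem 4.** *Convergence.* We have $H(p)=\sum_\alpha\varphi_\alpha(\alpha\cdot p)$ with finite convex functions $\varphi_\alpha$. Fix two points of the graph of $\partial H$. Replace each $\varphi_\alpha$ by the maximum of the two supporting lines whose slopes are the corresponding activity levels. The result is a polyhedral function whose subdifferential has both points in its graph. So Lemma 1 applies, and every space $L$ that occurs is the orthogonal complement of a set of activity vectors.

Such a space is a product over the families. In a tame family its equations have the forms $\xi_{ir}=0$ and $\xi_{ir}/\omega_i=\pm\xi_{js}/\omega_j$. They split the coordinates into groups, on each of which $L$ is zero or a line with entries $\pm\omega_i$. A tableau row therefore has at most one non-zero entry, equal to $\pm\omega_i/\omega_j$.

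In a wild family a tableau row is supported in that family. Its absolute sum is at most some $\chi$ that depends only on the list of activities.

Thus (9) holds with $G$ formed from $\mathcal C_\chi$, and Lemma 2 gives the contraction. By Cramer's rule, $\chi$ and hence $w$ can be taken of polynomial bit length. The polynomial time statement then follows as in Theorem 1.

*Converse.* The proofs of (a), (b) and (c) used only the simulation of networks. It therefore suffices to prove Lemma 3 for $\Gamma$-economies, allowing several regions per node.

Set every base price equal to 1. Give each activity the levels $[0,2]$ and the unit cost $\alpha\cdot\mathbf 1$. A group of activities then has

$$h_0(p)=\sum_\alpha2\max\big(0,\alpha\cdot(p-\mathbf 1)\big),\qquad \bar y=\sum_\alpha\alpha,\qquad L=\{\xi\mid\alpha\cdot\xi=0\text{ for all }\alpha\}.$$

A *wire* is built from one *root* coordinate, of commodity $j$, by repeating two operations:

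1. Copy an existing coordinate into a new region by transportation.
2. Run a process $g$ in a new region. Leave one commodity $i$ of $g$ free. Each other commodity of $g$ is either copied from an existing coordinate or held at deviation zero by an extraction activity.

Each operation determines the new deviations from the old ones. So $L$ is a line, parametrized by the deviation of the root. The *gain* of a coordinate is its deviation on $L$ when that of the root is 1.

Let $Z_i$ consist of zero and all gains obtainable for commodity $i$. If $g\in\Gamma$, $g_i\neq0$ and $z_l\in Z_l$ for all $l\ne i$, then

$$(14)\qquad -\sum_{l\ne i}g_lz_l/g_i\in Z_i .$$

In a tame family, a chain of processes gives a gain of absolute value $\omega_i/\omega_j$. We claim that in a wild family every $Z_i$ is unbounded.

Put $\omega_i'=\sup|Z_i|$. By (14), $|g_i|\omega_i'=|g_l|\omega_l'$ whenever $i$ and $l$ occur in $g$. Since $\omega'_j\ge1$, these numbers are either all infinite on the family or all finite and positive. Suppose they are finite and that some process involves three commodities, say 1, 2 and 3. Three applications of (14), each with a single non-zero $z_l$, take $z\in Z_1$ successively to

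$$-g_1z/g_2\in Z_2,\qquad g_1z/g_3\in Z_3,\qquad -z\in Z_1 .$$

Thus $Z_1$ is symmetric, and (14) gives $|g_3|\omega_3'\ge|g_1|\omega_1'+|g_2|\omega_2'$. This contradicts the equalities above. So finite values force the family to be tame, which proves the claim.

Given $0<\lambda<\rho(\Gamma,k)$, choose $C\in\mathcal C_\chi$ with $\rho(Ck)>\lambda$. Increase its wild entries if necessary, so that each non-zero $C_{ij}$ is the absolute gain of a wire with a root of commodity $j$ and an output of commodity $i$. Choose a rational $\theta'<1$ for which $A=\theta'Ck$ has $\rho(A)>\lambda$.

Consider a node $v$ of type $i$, and let $C_{ij}\ne0$. Give $v$ its own copy of the corresponding wire. For each $l$ with $A_{il}>0$, divide $[0,1]$ into intervals of lengths $|M_{vv'}|/A_{il}$, labelled by the nodes $v'$ of type $l$, and an unlabelled remainder. This is possible by (12).

For each interval of positive length in the common refinement of these partitions, create a new region. Copy the root of $v$ into it, and call the copy a *driver*. For each label $v'$ of the interval, copy the output of $v'$ into the region as a further terminal of the wire of $v'$. These copies occupy distinct coordinates, because $k_{jj}=0$. Each enlarged wire is now a block. Coordinates in no wire get $F_a=p_a-1$.

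Let $\nu$ span the line $L$ of the wire of $v$, with $\nu_o=1$. Then

$$(Pu)_o=\frac{\sum_ad_a\nu_au_a}{\sum_ad_a\nu_a^2}.$$

All drivers have $\nu_a=\sigma/C_{ij}$ for one sign $\sigma$. At the other coordinates put $d_a=1$ and $u_a=0$, and let $S\geq 1$ be the sum of their $\nu_a^2$. For a driver whose interval has length $\beta_a$, choose $d_a$ so that $d_a\nu_a^2=S\theta'\beta_a/(1-\theta')$. This gives

$$(Pu)_o=\sigma\theta'C_{ij}\sum_{\text{drivers}}\beta_au_a .$$

For the driver $a=(j,r)$ take

$$u_a=\sigma\Big(\sum_{v'}k_{jl}\,(\operatorname{sign}M_{vv'})\,(p_{lr}-1)+\frac{\varepsilon c_v}{\theta'C_{ij}}\Big),$$

where $v'$ runs over the labels of its interval and $l$ is the type of $v'$. This demand is affine, local and bounded by $k$.

When the terminal deviations are $\varepsilon\tau$, we get $(Pu)_o=\varepsilon(M\tau+c)_v$. So (11) gives the simulation.

The construction has polynomial size. The activities of a wire are linearly independent and span $L^\perp$, so Cramer's rule bounds the changes of level needed in (7). Hence $K$ and $\varepsilon$ can be chosen with polynomially many bits. ∎

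**Proof of the Corollary.** Let $k_{jl}=\kappa$ be the only non-zero entry of $k$. Then $\rho(\Gamma,k)=\infty$. Carry out the preceding reduction from (13), with $K_0$ twice as large as the inputs require.

Multiplying all the $d_a$ by one constant does not change the projections, so we may assume that $d_a\ge\bar y_a$. Add a fixed extraction of $d_a-\bar y_a$ at each coordinate.

Each input has the form $u_a=\kappa_a(p_{lr}-1)+\varepsilon c_a'$, where $|\kappa_a|\le\kappa$ and $\kappa_a=0$ unless $a$ has commodity $j$. Use the demand

$$Q_a=d_a(1+\varepsilon c'_a)\,p_{lr}^{\kappa_a}/p_a .$$

All deviations in $R$ are $O(\varepsilon)$. By Taylor's formula, $d_a-\bar y_a-Q_a$ therefore equals (10) with $u_a$ changed by $O(\varepsilon^2)$.

At an equilibrium, regard these changes as constants and apply (11). We obtain

$$\pi_v=[f_v(\pi)+O(\varepsilon)]_1 .$$

All implied constants are independent of $\varepsilon$ and have polynomial bit length. Thus $\pi$ is an equilibrium of a game whose payoffs differ from the given ones by $O(\varepsilon)$. For a suitable $\varepsilon$ of polynomial bit length, any point within $\varepsilon^2$ of a market equilibrium gives an approximate Nash equilibrium of the accuracy required in [17]. ∎

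## 5. MISCELLANEOUS

In Hogan's original procedure [1], [9], the next base point is the quantity demanded at the prices produced by the subproblem. In our notation,

$$F(x^{t+1})=\hat F^{x^t}(\Phi(x^t)).$$

In the setting of section 2, every such sequence that stays in $R$ converges geometrically if $\rho((C+2I)k)<\theta<1$ for all $C\in\mathcal C$.

To see this, note first that Theorem 1 supplies $x^*$. Condition (3) gives $\Delta(x^{t+1},\Phi(x^t))\le k\Delta(x^{t+1},x^t)$. With $E^t=\Delta(x^t,x^*)$, inequality (9) then gives

$$E^{t+1}\le G(kE^t)+kE^t+kE^{t+1}.$$

Lemma 2, applied to the matrices $C+2I$, yields $\|E^{t+1}\|_w\le\theta\max(\|E^t\|_w,\|E^{t+1}\|_w)$, and the assertion follows. This condition is not claimed to be sharp. The results on non-uniqueness and hardness do not depend on the update used.

Irwin suggested other integrable approximations, such as the symmetric part of the Jacobian or a nearest conservative field. These may help on particular economies. Theorem 2(d) shows that no method based on evaluations of $F$ is efficient on the whole class once $\rho(h,k)>1$.

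The complexity exactly at the threshold is left open. When some $w>0$ satisfies $G(kw)\le w$, inequality (9) makes $\Phi$ non-expansive. The method of Chen, Li and Yannakakis [5] then finds an approximate fixed point of $\Phi$ with polynomially many subproblems, although it is not known to run in polynomial time.

## 6. ACKNOWLEDGEMENTS

The matrix $k$ and the componentwise error recursion come from Irwin [10]. The boundedness of scaled projections expressed by (8) is classical. Its connection with tableaux and circuit imbalance, developed by Dikin, Stewart, Todd, Vavasis and Ye, is surveyed in [7]. Lemma 2 is the policy improvement argument for matrices with independent rows; compare [4]. The exactness of a spectral radius of maximum norm gains has a counterpart in the robust control theorem of Khammash and Pearson [12].

## REFERENCES

1. Ahn, B.-H. and W.W. Hogan, "On Convergence of the PIES Algorithm for Computing Equilibria," *Operations Research*, Vol. 30, 1982.

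2. Babichenko, Y., "Query Complexity of Approximate Nash Equilibria," *Journal of the ACM*, Vol. 63, 2016.

3. Ben-Tal, A. and M. Teboulle, "A Geometric Property of the Least Squares Solution of Linear Equations," *Linear Algebra and its Applications*, Vol. 139, 1990.

4. Blondel, V.D. and Yu. Nesterov, "Polynomial-Time Computation of the Joint Spectral Radius for Some Sets of Nonnegative Matrices," *SIAM Journal on Matrix Analysis and Applications*, Vol. 31, 2009.

5. Chen, X., Y. Li and M. Yannakakis, "Computing a Fixed Point of Contraction Maps in Polynomial Queries," arXiv:2403.19911, 2024.

6. Dafermos, S., "An Iterative Scheme for Variational Inequalities," *Mathematical Programming*, Vol. 26, 1983.

7. Ekbatani, F., B. Natura and L.A. Végh, "Circuit Imbalance Measures and Linear Programming," *Surveys in Combinatorics 2022*, Cambridge University Press.

8. Hirsch, M.D., C.H. Papadimitriou and S.A. Vavasis, "Exponential Lower Bounds for Finding Brouwer Fixed Points," *Journal of Complexity*, Vol. 5, 1989.

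9. Hogan, W.W., "Energy Policy Models for Project Independence," *Computers and Operations Research*, Vol. 2, 1975.

10. Irwin, C.L., "Convergence Properties of a PIES-Type Algorithm for Non-Integrable Functions," Technical Report SOL 77-33, Stanford University, 1977.

11. Irwin, C.L. and C.W. Yang, "Iteration and Sensitivity for a Spatial Equilibrium Problem with Linear Supply and Demand Functions," *Operations Research*, Vol. 30, 1982.

12. Khammash, M. and J.B. Pearson, "Performance Robustness of Discrete-Time Systems with Structured Uncertainty," *IEEE Transactions on Automatic Control*, Vol. 36, 1991.

13. Kozlov, M.K., S.P. Tarasov and L.G. Khachiyan, "Polynomial Solvability of Convex Quadratic Programming," *Soviet Mathematics Doklady*, Vol. 20, 1979.

14. Moré, J.J., "Nonlinear Generalizations of Matrix Diagonal Dominance with Application to Gauss–Seidel Iterations," *SIAM Journal on Numerical Analysis*, Vol. 9, 1972.

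15. Pang, J.-S. and D. Chan, "Iterative Methods for Variational and Complementarity Problems," *Mathematical Programming*, Vol. 24, 1982.

16. Rockafellar, R.T., *Convex Analysis*, Princeton University Press, 1970.

17. Rubinstein, A., "Inapproximability of Nash Equilibrium," *SIAM Journal on Computing*, Vol. 47, 2018.

## ABSTRACT

The diagonalization form of the PIES algorithm is studied on a box, with linear programming supply and nonlinear, non-integrable demand. For multi-region economies with a given technology and a given bound on cross effects within and between regions, an explicit spectral radius is shown to be the exact threshold. When it is below one, the equilibrium is unique and the algorithm converges globally at that worst-case rate. When it is above one, uniqueness and convergence can fail, and for rational data finding an equilibrium is PPAD-hard even with affine demand. A corresponding threshold is found for local demands linked by lossless transportation and any fixed list of conversion processes. If the list contains a process with three commodities, arbitrarily small cross elasticities between two of them already make the problem PPAD-hard.
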